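# Enumerating Graph Pattern Matches with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies SubIso, the problem of listing all matches of a pattern $Q$ in a graph $G$, given an error-free oracle that tells whether a partial match extends to a full one. Backtracking makes $O(|Q||G|(\mathsf{Out}+1))$ oracle calls, where $\mathsf{Out}$ is the number of matches. We ask how many of these calls any efficient algorithm needs.

For output-polynomial algorithms on instances with $\mathsf{Out}\le|G|^\mu$, where $\mu>0$ is fixed, the optimal exponent of $|G|$ is
$$e(\mu)=\max\{\lceil\mu\rceil,\ \mu+\mu/\lceil\mu\rceil\}$$
unless NP = RP. An exact algorithm makes $|Q|^{O(1)}|G|^{e(\mu)}$ calls, and a smaller exponent implies NP = RP even if only a constant fraction of the matches is required. Backtracking therefore has the optimal exponent precisely when $\mu$ is an integer. If arbitrary computable dependence on $|Q|$ is allowed, the calls per match drop to $\sqrt{|G|}$, plus an additive term linear in $|G|$. The exponent $1/2$ is optimal unless Clique has a randomized fixed-parameter algorithm.

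## 1 Introduction

Given a pattern $Q$ and a graph $G$, SubIso asks for the set $Q(G)$ of all matches of $Q$ in $G$. Backtracking algorithms waste time on partial matches that cannot be completed. The authors of [1] propose to prune these with a machine learning (ML) model $\mathcal M$ that predicts whether a partial match is *valid*, *i.e.,* extends to a full match.

When $\mathcal M$ is error-free, their algorithm $\mathsf{VF3}^N_{\mathcal M}$ calls it $O(|Q||G|(\mathsf{Out}+1))$ times, where $\mathsf{Out}=|Q(G)|$ [1, proof of Theorem 6]. This is the source of the factor $|G|$ in their competitive ratio [1, Corollary 7]. Each call is a model inference, and the factor is present even for a perfectly trained model.

Can a better algorithm avoid paying $|G|$ calls per match?

**Challenges.** A lower bound faces two obstacles.

*(1) The input is visible.* The algorithm reads $Q$ and $G$, which determine every answer of the oracle. An adversary cannot decide the matches as the calls arrive. Indeed, if NP = RP then no call is needed.

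*(2) The calls outnumber the input bits.* We want lower bounds such as $|G|^2$ or $|G|^{10}$. Packing independent hard subproblems into $G$ and charging one call to each cannot give these. Moreover, the usual NP-hardness gadgets let the oracle reveal a witness one bit at a time.

**Contributions and organization.** Throughout, the oracle is error-free and answers only for the given $Q$ and $G$ (Section 2).

*(1) Algorithms (Section 3).* For fixed $J$, algorithm $\mathsf{Level}_J$ makes $|Q|^{O(1)}(|G|^J+\mathsf{Out}^{1+1/J})$ calls. Algorithm $\mathsf{Split}$ makes $2^{O(|Q|)}(|G|+\sqrt{|G|}\,\mathsf{Out})$ calls. Both list all matches.

*(2) Matching lower bounds (Section 4).* Unless NP = RP, no output-polynomial algorithm with constant recall improves the exponent of $\mathsf{Level}_{\lceil\mu\rceil}$ when $\mathsf{Out}\le|G|^\mu$. Backtracking has exponent $\mu+1$, whereas the optimal exponent is a staircase:

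| $\mu$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac94]$ | $[\frac94,3]$ |
|---|---|---|---|---|---|---|
| $e(\mu)$ | $1$ | $2\mu$ | $2$ | $3\mu/2$ | $3$ | $4\mu/3$ |

Unless Clique is randomized fixed-parameter tractable (FPT), the factor $\sqrt{|G|}$ of $\mathsf{Split}$ has the optimal exponent among fixed-parameter algorithms.

*(3) Hard instances (Section 5).* We surround the hard matches with easy decoy matches. Every call is either answered by the decoys or must correctly guess many bits of a hash of an NP witness.

Section 6 covers related work and Section 7 concludes. Complete proofs are in the Appendix.

## 2 SubIso, Oracles, and Calls

**Graphs and matches.** As in [1], graphs are directed, with labeled vertices and edges, and patterns are connected. We write $V$ and $V_Q$ for the vertex sets of $G$ and $Q$, and put $n=|V|$ and $k=|V_Q|$. The sizes $|G|$ and $|Q|$ count vertices and edges. A *full match* is an injective map $V_Q\to V$ that preserves vertex labels and sends each edge to an edge with the same label.

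**Oracle.** An *assignment* is a map from a subset of $V_Q$ to $V$. It is *valid* if it is the restriction of a full match. A *call* submits an assignment and learns whether it is valid. An assignment that is not a partial match is visibly invalid, so permitting such calls adds no power.

**Efficiency.** Algorithms may be randomized. Their bounds on time and calls hold for every outcome of the coins. An algorithm is *output polynomial* if it runs in time $(|Q|+|G|+\mathsf{Out})^{O(1)}$. It is *output FPT* if it runs in time $f(|Q|)(|G|+\mathsf{Out})^{O(1)}$ for a computable $f$.

**Accuracy.** An algorithm has *recall* $\beta\in(0,1]$ if, on every instance, it prints at least $\beta\,\mathsf{Out}$ distinct full matches in expectation. With an error-free model, the consistent algorithms of [1] have recall 1. Their $\beta$-robust algorithms have recall $\beta/2$, since the F1 score is at most twice the recall. Our lower bounds apply to both kinds.

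## 3 Programming with Fewer Calls

Both algorithms build *tables* of valid assignments with a common domain. A table with a nonempty domain has at most $\mathsf{Out}$ rows.

### 3.1 Algorithm $\mathsf{Level}_J$

Fix an integer $J\ge1$ and an order $u_1,\dots,u_k$ of $V_Q$. Let $\mathcal X$ consist of the nonempty sets formed by a possibly empty prefix of this order and at most $J$ further vertices. The algorithm computes the table $T_X$ of all valid assignments on each $X\in\mathcal X$, in order of increasing $|X|$.

1. If $|X|\le J$, all assignments on $X$ are candidates.
2. Otherwise let $Z$ be the last $J+1$ vertices of $X$. The candidates are the rows of the join of the tables $T_{X\setminus\{z\}}$ for $z\in Z$.
3. Call the oracle on each candidate, and keep the valid ones as $T_X$.

It returns $T_{V_Q}$.

**Example 1:** Suppose that $\mathsf{Out}=\sqrt n$. Backtracking may try $n$ extensions of each of $\sqrt n$ valid prefixes. $\mathsf{Level}_1$ spends $kn$ calls on single vertices and at most $\mathsf{Out}^2=n$ calls on each later table. The exponent falls from $3/2$ to $1$. □

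### 3.2 Algorithm $\mathsf{Split}$

A vertex of $G$ is *heavy* if it meets more than $\sqrt{|G|}$ edges, and *light* otherwise. An assignment *fits* $B\subseteq V_Q$ if it maps vertices of $B$ to heavy vertices and all others to light ones. For each $B$, the algorithm does the following.

1. Build the table $T_B$ of valid fitting assignments on $B$, one pattern vertex at a time, trying only heavy images. If $B=\emptyset$, use the single empty row.
2. For each component $C$ of $Q-B$, let $C^+$ be $C$ together with its neighbors. Order $C^+$ so that it starts in $C$ and every later vertex is adjacent to an earlier vertex of $C$. Build the table $T_{C^+}$ of valid fitting assignments in this order. After the first vertex, try only neighbors of the image of that earlier vertex.
3. Without further calls, list the injective rows of the join of these tables.

## 4 Performance Guarantees

### 4.1 Negative Results

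**Theorem 1:** *Fix $\mu,\varepsilon,b>0$ and $\beta\in(0,1]$. Unless* NP = RP*, no output-polynomial algorithm with recall $\beta$ makes $O(|Q|^b|G|^{e(\mu)-\varepsilon})$ calls on all instances with $\mathsf{Out}\le|G|^\mu$ and $|Q|\le|G|^\varepsilon$.* □

**Proof sketch:** Take a circuit with a unique satisfying assignment $y$, and a random linear hash $A$. For a constant $c$, we build an instance with about $|G|^c$ matches, almost all of which encode $y$. The others are known decoys, and we answer calls using only these. A call that we answer wrongly confines $Ay$ to a set of density about $|G|^{-c-1}$. An algorithm with far fewer than $|G|^{c+1}$ calls thus predicts $Ay$ better than chance, which suffices to recover $y$. Taking $c=\lceil\mu\rceil-1$ gives the flat parts of $e(\mu)$. Taking $c=\lceil\mu\rceil$ and padding $G$ gives the rising parts. □

In particular, the factor $|G|$ of [1] survives any polynomial number of preprocessing calls.

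**Corollary 2:** *Fix $b>0$ and $\varepsilon,\beta\in(0,1]$. Unless* NP = RP*, no output-polynomial algorithm with recall $\beta$ makes $O(|Q|^b(|G|^b+|G|^{1-\varepsilon}\mathsf{Out}))$ calls.* □

**Proof:** Apply Theorem 1 with an integer $\mu\ge b$, for which $e(\mu)=\mu+1$. □

The next bound allows any computable dependence on the pattern.

**Theorem 3:** *Fix $\varepsilon,b>0$, $\beta\in(0,1]$ and a computable $f$. Unless* Clique*, parameterized by clique size, has a randomized FPT algorithm, no output-FPT algorithm with recall $\beta$ makes at most $f(|Q|)(|G|^b+|G|^{1/2-\varepsilon}\mathsf{Out})$ calls.* □

**Proof sketch:** We hide a hash of a unique clique, using a pattern whose size depends only on the clique size. The graph may now be dense, and the argument gives about $\sqrt{|G|}$ calls per match. □

*Remark.* The hypothesis of Theorem 1 is necessary. If NP = RP, validity can be decided in randomized polynomial time with exponentially small one-sided error. Backtracking then needs no oracle.

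### 4.2 Positive Results

Below, $\tilde O$ hides logarithmic factors.

**Theorem 4:** *For fixed $J$, $\mathsf{Level}_J$ lists $Q(G)$ with at most $q=(k+1)^{J+1}\max\{n^J,\mathsf{Out}^{1+1/J}\}$ calls, in time $|Q|^{O(1)}\tilde O(|G|+q)$. If $\mathsf{Out}\le|G|^\mu$ and $J=\lceil\mu\rceil$, then $q\le(k+1)^{J+1}|G|^{e(\mu)}$.* □

**Proof sketch:** Each join in step 2 obeys the Loomis–Whitney bound $\mathsf{Out}^{1+1/J}$. □

**Theorem 5:** *$\mathsf{Split}$ lists $Q(G)$ with $O(2^kk^2(|G|+\sqrt{|G|}\,\mathsf{Out}))$ calls, in time $f(|Q|)\tilde O(|G|+\sqrt{|G|}\,\mathsf{Out})$ for a computable $f$.* □

**Proof sketch:** There are few heavy vertices, and light vertices have few neighbors. Color-coding enforces injectivity in the final join. □

## 5 Sharing and Shielding

This section presents the tools behind Theorems 1 and 3.

**Parameters.** Fix $\beta\in(0,1]$ and integers $c\ge0$ and $m\ge c+1$. Put
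$$R=(c+1)m-\tbinom{c+1}{2},\qquad H=c(m+3)+1.$$
Note that $m\le R\le m(m+1)/2$. We use an integer $K$ and a field $\mathbb F$ of size $P=2^w$ such that
$$K\ge H+2mR,\qquad P\ge 6R(K+1)^{2R}/\beta.\tag{1}$$
Let $\mathsf{Sym}$ be the space of symmetric $m\times m$ matrices over $\mathbb F$. Listing the entries on and above the diagonal identifies it, over $\mathbb F_2$, with $\{0,1\}^d$ for $d=wm(m+1)/2$. The exponent in $P^{O(1)}$ may depend on $c$ and $m$, but not on $K$.

### 5.1 Sharing a Matrix

Vectors $a_1,\dots,a_K\in\mathbb F^m$ are *generic* if:

- $a_1,\dots,a_m$ are the standard basis $e_1,\dots,e_m$;
- any $m$ of the vectors are linearly independent; and
- for any $R$ disjoint pairs $\{u,v\}$, the linear forms $S\mapsto a_u^{\top}Sa_v$ on $\mathsf{Sym}$ are linearly independent.

**Lemma 6:** *Generic vectors can be found in expected time $P^{O(1)}$. They have the following properties.*

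*(a) Vectors $s_1,\dots,s_K\in\mathbb F^m$ satisfy $a_v^\top s_u=a_u^\top s_v$ for all $u,v$ iff $s_u=Sa_u$ for all $u$ and some $S\in\mathsf{Sym}$. This $S$ is unique.*

*(b) Prescribing $Sa_u$ for $c+1$ indices $u$, or $a_u^\top Sa_v$ for $R$ disjoint pairs, leaves at most a $P^{-R}$ fraction of $\mathsf{Sym}$.* □

**Networks.** A *network* has nodes $1,\dots,K$ and generic vectors $a_u$. A *value* $x$ of node $u$ consists of the name $u$ and:

- a *share* $s(x)\in\mathbb F^m$;
- a *state* from a given set of size at most $P^2$; and
- if $u\le H$, a *tag* in $\mathbb F$.

Each node thus has at most $P^{m+3}$ values. Values $x$ of $u$ and $x'$ of $v$ are *compatible* if $a_v^\top s(x)=a_u^\top s(x')$ and a given *side condition* on $x,x'$ holds. Side conditions ignore tags. The network is *one-bit* if each side condition has the form $b_{uv}(x)=b_{vu}(x')$ for Boolean functions $b_{uv}$ and $b_{vu}$.

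A *solution* gives the nodes pairwise compatible values. By Lemma 6(a), it determines a matrix in $\mathsf{Sym}$. The network *hides* $S^*$ if it has exactly $P^H$ solutions, all with matrix $S^*$. The tags serve only to make solutions outnumber the decoys introduced next.

### 5.2 Shielding with Decoys

An instance $(Q,G)$ *shields* $S^*$ if its full matches divide into *core matches* and *decoys* as follows.

- **(S1)** There are $P^H$ core matches and at most $\beta P^H/2$ decoys.
- **(S2)** The instance comes with a list of its decoys.
- **(S3)** It also comes with a procedure that maps an assignment $\rho$, in time $P^{O(1)}$, to a set $\Lambda(\rho)\subseteq\mathsf{Sym}$ of size at most $P^{-R}2^d$. If $\rho$ extends to a core match but to no decoy, then $S^*\in\Lambda(\rho)$.

**Lemma 7:** *Given a network that hides an unknown $S^*$, one can build in time $P^{O(1)}$ an instance that shields $S^*$, with*

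*(a) $|Q|\le K^2$ and $|G|\le P^{2m+7}$; or,*

*(b) if the network is one-bit, $|Q|\le P^2$ and $|G|\le P^{m+6}$.* □

Part (b) is the delicate one. Its graph is too sparse to list all compatible pairs of values, so compatibility must be checked through auxiliary vertices. The oracle can be asked about those vertices too, and the decoys must cover these calls.

**Lemma 8:** *Let $y\in\{0,1\}^\ell$ be unknown, with $\ell\le P$. Suppose that for each $A\in\{0,1\}^{d\times\ell}$ one can build, in time $P^{O(1)}$, an instance that shields $Ay$. Suppose that on these instances an algorithm has recall $\beta$, runs within a known time $T$, and makes at most $q\le\beta P^R/4-1$ calls. Then a list that contains $y$ with probability at least $1/2$ can be computed in time $(PT)^{O(1)}$.* □

## 6 Related Work

*Algorithms with ML oracles.* The oracle model and the bound that we start from are due to [1]. The impossibility result there concerns robustness against bad predictions, and does not count calls. Economical use of predictions has been studied for online problems [11, 15], and predictions have been used to speed up exact exponential algorithms [7]. Enumeration with unrestricted NP oracles is studied in [10]. Here the resource is the number of validity calls on one instance.

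*Levelwise search and joins.* The closest work to Theorem 4 is by Geerts, Goethals and Van den Bussche [13]. They tightly bound the number of candidates of the Apriori algorithm [2] using the Kruskal–Katona theorem, and also consider candidates with a common prefix. $\mathsf{Level}_J$ applies this approach to polynomially many domains, using the join results of [6, 18]. $\mathsf{Split}$ combines degree splitting [4] with color-coding [3], which [19] used for inequalities in acyclic joins. Both algorithms use standard tools. The main contribution of this paper is that their exponents cannot be improved under the stated hypotheses.

*Query lower bounds.* Angluin [5] hides an unknown term behind known ones, which is the idea behind our decoys. Mannila and Toivonen [17] bound queries by the border of a downward-closed family. Query bounds for finding witnesses appear in [16]. In those arguments the object is hidden from the algorithm. Ours differ in three ways: (1) the whole instance is given; (2) the number of calls may exceed its size by any polynomial; and (3) constant recall is already hard.

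*Reductions.* The shares $Sa_u$ are those of Blom's key distribution scheme [9]. Checking shares in pairs is familiar from verifiable secret sharing [8]. Lemma 8 rests on Goldreich–Levin decoding [14] with the usual XOR argument. Sivakumar [20] similarly uses decoding to turn partial information about NP instances into a unique witness. We need no fine-grained hypothesis, several of which have recently been refuted (see [12]).

## 7 Conclusion

Unless NP = RP, the factor $|G|$ in the call bound of [1] is necessary for output-polynomial algorithms in the worst case. The exponent can nevertheless be lowered at every non-integer $\mu$, to exactly $e(\mu)$. For fixed-parameter algorithms the right factor is $\sqrt{|G|}$, unless Clique is randomized FPT.

These limits come from the form of the question put to the model. If it could answer whether a partial match extends with a given vertex mapped into a given *set*, binary search would need only $O(k(\mathsf{Out}+1)\log n)$ calls.

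Two questions remain open: the optimal dependence on $|Q|$, and the number of calls needed when the model makes errors.

## Appendix

### Proof of Lemma 6

Choose the $K$ vectors uniformly at random. Any $m$ of them are dependent with probability at most $m/P$, by the Schwartz–Zippel lemma.

Now fix $R$ disjoint pairs and $R$ distinct matrix positions $(i_t,j_t)$ with $i_t\le j_t$. Form the $R\times R$ matrix of the coefficients of the entries $S_{i_tj_t}$ in the $R$ linear forms. Its determinant is a polynomial of degree at most $2R$ in the coordinates of the vectors. It is nonzero, since substituting $(e_{i_t},e_{j_t})$ for the $t$-th pair gives the identity matrix. So the forms are dependent with probability at most $2R/P$.

The total failure probability is at most $(mK^m+2RK^{2R})/P\le1/2$ by (1), and failure can be tested in time $P^{O(1)}$. Multiplying all vectors by an invertible matrix $B$ preserves both independence properties, since $S\mapsto B^\top SB$ is a linear bijection of $\mathsf{Sym}$. We use this to make the first $m$ vectors the standard basis.

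(a) The "if" direction follows from the symmetry of $S$. Conversely, $S$ must be the matrix with columns $s_1,\dots,s_m$. It is symmetric because $e_i^\top s_j=e_j^\top s_i$. For every $u$ and every $j\le m$,
$$e_j^\top s_u=a_u^\top s_j=a_u^\top Se_j=e_j^\top Sa_u,$$
so $s_u=Sa_u$.

(b) After a change of basis, prescribing $Sa_u$ for $c+1$ indices prescribes the first $c+1$ columns of $S$. These contain $m+(m-1)+\dots+(m-c)=R$ free entries. The claim about pairs follows from genericity. □

### Proof of Lemma 7

In both constructions, each pattern vertex $p$ has its own label and a set of *symbols*. The graph has one vertex, with the label of $p$, for each symbol of $p$. All edges have the same label. A full match is therefore a choice of one symbol per pattern vertex that respects the edges, and injectivity is automatic.

Each construction will have at most $(K+1)^{c+1}$ special symbols, called *flags*. A decoy will be specified by a flag and pairwise compatible values of at most $c$ nodes. The number of decoys is then at most
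$$(K+1)^{c+1}P^{c(m+3)}=(K+1)^{c+1}P^{H-1}\le\beta P^H/2,$$
and they can be listed by exhaustive search. The core matches will correspond one-to-one to the solutions of the network. This gives (S1) and (S2).

**(a) The dense instance.** The pattern vertices are the nodes, with an edge from $u$ to $v$ whenever $u<v$. A flag is a set $E$ of at most $c$ nodes. The symbols of $u$ are its values and the flags $E$ with $u\notin E$. Symbols of two different nodes are joined, in the direction of the pattern edge, if:

- they are compatible values;
- they are the same flag; or
- one is a flag $E$ and the other is a value of a node in $E$.

The matches without flags are the solutions, and we take them as core matches. If some node holds a flag $E$, then all nodes outside $E$ hold it, and the nodes in $E$ hold pairwise compatible values. Every such choice is a match. These are the decoys.

If $\rho$ gives values to at least $c+1$ nodes, let $\Lambda(\rho)$ be the set of matrices $S$ with $Sa_u=s(\rho(u))$ at all these nodes. Otherwise let $\Lambda(\rho)=\emptyset$. Lemma 6(b) bounds its size. A restriction of a core match to a set $E$ of at most $c$ nodes extends to a decoy with flag $E$. Any larger restriction $\rho$ has $S^*\in\Lambda(\rho)$. This proves (S3).

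Finally, $|Q|\le K^2$ and $|G|\le(2KP^{m+3})^2\le P^{2m+7}$.

**(b) The sparse instance.** Identify $\mathbb F\times\{0,1\}$ with $\{1,\dots,L\}$, where $L=2P$. For a value $x$ of $u$, put
$$\sigma_{uv}(x)=\big(a_v^\top s(x),\ b_{uv}(x)\big)\in\{1,\dots,L\}.$$
Values $x$ of $u$ and $x'$ of $v$ are compatible iff $\sigma_{uv}(x)=\sigma_{vu}(x')$.

*The pattern.* It contains the $K$ nodes. For each ordered pair $(u,v)$ of distinct nodes, it also has a directed path from $u$ to $v$ with $L$ new inner vertices. We number the positions on this path from $0$, which is $u$, to $L+1$, which is $v$.

*The symbols.* A flag is now a pair $(z,E)$, where $E$ is a set of at most $c$ nodes and $z$ is a node outside $E$. The flag *uses* the path $(u,v)$ if $z\in\{u,v\}$ and $u,v\notin E$. The symbols of node $u$ are its values and the flags $(z,E)$ with $u\notin E$. The symbols at inner position $t$ of the path $(u,v)$ are:

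- a blank $\bot$;
- the values $x$ of $u$ with $t<\sigma_{uv}(x)$;
- the values $x'$ of $v$ with $t>\sigma_{vu}(x')$; and
- the flags that use the path.

*The edges.* From position $t$ to position $t+1$, there is an edge:

- between equal symbols;
- from $x$ to $\bot$, if $x$ is a value of $u$ and $t+1=\sigma_{uv}(x)$, or if $t=0$ and $x$ is a flag that does not use the path; and
- from $\bot$ to $x'$, if $x'$ is a value of $v$ and $t=\sigma_{vu}(x')$, or if $t=L$ and $x'$ is a flag that does not use the path.

*Size.* We have $|Q|\le K^2(2L+1)\le P^2$. Each pattern vertex has at most $3P^{m+3}$ symbols. Each graph edge joins equal symbols or has a blank end, so each pattern edge yields at most $9P^{m+3}$ graph edges. Hence $|G|\le9P^{m+5}\le P^{m+6}$.

*Filling a path.* Fix symbols $x$ at $u$ and $x'$ at $v$. Put $i=\sigma_{uv}(x)$ if $x$ is a value, and $i=1$ otherwise. Put $j=\sigma_{vu}(x')$ if $x'$ is a value, and $j=L$ otherwise.

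A filling without blanks repeats one symbol from end to end. That symbol must be a flag that uses the path.

In a filling with a blank, $x$ repeats up to the first blank, which must be at position $i$. Likewise, $x'$ repeats after the last blank, which must be at position $j$. Neither end can be a flag that uses the path. All positions from $i$ to $j$ are blank: an inner non-blank symbol that follows a blank is a value of $v$, and such a value can be followed only by itself.

This leaves two cases.

- If an end holds a flag that uses the path, a filling exists iff the other end holds the same flag.
- Otherwise a filling exists iff $i\le j$. It has $x$ before position $i$, blanks from $i$ to $j$, and $x'$ after $j$.

In both cases the filling is unique.

*The matches.* Suppose that $u$ and $v$ hold values $x$ and $x'$. The two paths between them can both be filled iff $\sigma_{uv}(x)\le\sigma_{vu}(x')$ and $\sigma_{vu}(x')\le\sigma_{uv}(x)$, that is, iff the values are compatible. So the matches in which all nodes hold values correspond to the solutions. These are the core matches. Each of their paths has exactly one blank, at position $\sigma_{uv}(x)$.

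Suppose instead that some node holds a flag $(z,E)$. By the first case above, $z$ holds it, and then so does every node outside $E$. The same reasoning applies to any other flag $(z',E')$ held by a node. As $K>2c$, some node lies outside $E\cup E'$, so the two flags coincide. Hence the nodes in $E$ hold values, and these are pairwise compatible. Conversely, every such choice fills all paths. These are the decoys.

*Property (S3).* From an assignment $\rho$, form the following linear equations in $S\in\mathsf{Sym}$:

- $Sa_u=s(x)$, whenever a value $x$ of a node $u$ occurs anywhere in $\rho$;
- $a_u^\top Sa_v=\alpha$, whenever $\rho$ has a blank at position $(\alpha,0)$ or $(\alpha,1)$ of a path between $u$ and $v$.

Let $\Lambda(\rho)$ be their solution set if it has size at most $P^{-R}2^d$, and $\emptyset$ otherwise.

Let $\rho$ be a restriction of a core match $h$. Then $S^*$ satisfies the equations. It suffices to show that either their solution set is that small or $\rho$ extends to a decoy.

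Call two nodes *linked* if $\rho$ has a blank on a path between them. Call $u$ *pinned* if a value of $u$ occurs in $\rho$, or if $u$ is linked to at least $m$ nodes. In either case the equations determine $Sa_u$, since any $m$ of the vectors $a_v$ form a basis. If $c+1$ nodes are pinned, the solution set is small by Lemma 6(b).

Otherwise the set $E$ of pinned nodes has size at most $c$. Consider the graph of links among the nodes outside $E$. Its degrees are below $m$. Suppose that it has no isolated node, and take a maximal matching, with $\nu$ edges. Every node is matched or adjacent to a matched node, so $2\nu m\ge K-c\ge2mR$. Thus $\nu\ge R$, and the solution set is again small by Lemma 6(b).

In the remaining case, some node $z\notin E$ is linked to no node outside $E$. Let $h'$ be the decoy with flag $(z,E)$ that agrees with $h$ on $E$. We check that $h'$ extends $\rho$.

Every value in $\rho$ belongs to a node of $E$. The positions that such a value occupies depend only on the value, so they are the same in $h$ and $h'$. No blank of $\rho$ lies on a path used by $(z,E)$, by the choice of $z$. On any other path, replacing the value at an end by the flag can only enlarge the interval of blanks. So $h'$ has every blank of $\rho$. Since $\rho$ contains no flags, $h'$ extends $\rho$. □

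### Proof of Lemma 8

*Predicting $Ay$.* Given $A$, build the instance and simulate the algorithm for at most $T$ steps and $q$ calls. Answer "valid" exactly when the assignment extends to a decoy. Let $U$ be the union of the sets $\Lambda(\rho)$, where $\rho$ ranges over the calls and over the first printed full match that is not a decoy, if there is one. Then
$$|U|\le(q+1)P^{-R}2^d\le\beta2^d/4.$$

Compare this simulation with the run that has the true oracle and the same coins. Decoys form at most a $\beta/2$ fraction of the matches. Hence the true run prints a core match with probability at least $\beta/2$.

Suppose that it does. If the two runs receive different answers, the first call on which they differ extends to a core match but to no decoy. If they receive the same answers, the simulation also prints a core match. In both cases $Ay\in U$ by (S3).

Let $\hat S$ be a uniform element of $U$, or $0$ if $U$ is empty. For every $A$,
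$$\Pr[\hat S=Ay]\ge\frac\beta2\cdot\frac4{\beta2^d}=2^{1-d}.$$

*Recovering $y$.* We use the Goldreich–Levin theorem [14] in the following form. Suppose that a randomized procedure returns $\langle r,y\rangle\bmod 2$ with probability at least $1/2+\theta$, over its coins and a uniform $r\in\{0,1\}^\ell$. Then $(\ell/\theta)^{O(1)}$ steps and runs of the procedure yield a list that contains $y$ with probability at least $1/2$.

Given $r$, choose a uniform nonzero $z\in\{0,1\}^d$ and a uniform $A$ subject to $A^\top z=r$. Compute $\hat S$ and return $\langle z,\hat S\rangle$. For uniform $r$, the matrix $A$ is uniform and independent of $z$. Also, $\langle r,y\rangle=\langle z,Ay\rangle$.

The average of $(-1)^{\langle z,\delta\rangle}$ over nonzero $z$ is $1$ if $\delta=0$, and $-1/(2^d-1)$ otherwise. With $p=\Pr[\hat S=Ay]\ge2^{1-d}$, we obtain
$$\mathbb E\big[(-1)^{\langle z,\hat S+Ay\rangle}\big]=\frac{p2^d-1}{2^d-1}\ge2^{-d}.$$
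So the theorem applies with $\theta=2^{-d-1}$, and $1/\theta=P^{O(1)}$. □

### Proof of Theorem 1

Assume that such an algorithm exists. By [21], NP = RP follows if the satisfying assignment of a uniquely satisfiable circuit can be found in randomized polynomial time. We show how to find it.

*Constants.* For given $c$ and $m$, let $g=\max\{m+6,\lceil(H+1)/\mu\rceil\}$. As $m\to\infty$ with $c$ fixed,
$$\frac Rg\ \longrightarrow\ \frac{c+1}{\max\{1,\ c/\mu\}}.$$
The limit is $\lceil\mu\rceil$ for $c=\lceil\mu\rceil-1$, and it is $\mu+\mu/\lceil\mu\rceil$ for $c=\lceil\mu\rceil$. Choose $c$ so that the limit is $e(\mu)$. Then choose $m$ so large that
$$g\,(e(\mu)-\varepsilon)+2b\le R-1\quad\text{and}\quad g\varepsilon\ge2.\tag{2}$$

*The network.* Let $\varphi$ be a circuit with $N$ gates, counting inputs, and with unique satisfying assignment $y$. Put $K=N^2$, and let $P$ be the least power of two that is at least $N^{4R+1}$. Then (1) holds for large $N$, and $d=O(\log N)$. Fix generic vectors.

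Given $A$, let $\Psi$ be a circuit on inputs $(y',S)$ that accepts iff $\varphi(y')=1$ and $S=Ay'$. We may give it $O(N\log N)$ gates of fan-in at most two, with at most one wire between any two gates.

Reserve nodes $1,\dots,m$, whose shares are the columns of the matrix. Give each gate of $\Psi$ one further node. The state of an input gate is a bit. The state of any other gate is a row of its truth table, and the output gate has only rows with output 1. All other nodes have a single state. The side conditions are:

- two gates joined by a wire agree on its bit; and
- an input gate for a bit of $S_{ij}$, where $i\le j$, agrees with that bit of the $i$-th coordinate of the share of node $j$.

For all remaining pairs we take $b_{uv}=0$. The network is one-bit.

By Lemma 6(a), its solutions correspond to an accepted input of $\Psi$ together with arbitrary tags. The only accepted input is $(y,Ay)$, so the network hides $Ay$.

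*The reduction.* Apply Lemma 7(b). Add isolated vertices with a new label until $|G|=P^g$. This does not change the matches, and we set $\Lambda(\rho)=\emptyset$ if $\rho$ uses a new vertex. Now
$$\mathsf{Out}\le2P^H\le P^{H+1}\le|G|^\mu\quad\text{and}\quad|Q|\le P^2\le|G|^\varepsilon.$$
The algorithm therefore runs in time $P^{O(1)}$, and by (2) it makes $O(P^{R-1})$ calls. For large $N$ this is at most $\beta P^R/4-1$.

Lemma 8 gives, in time $N^{O(1)}$, a list that contains $y$ with probability at least $1/2$. We test its members against $\varphi$. □

### Proof of Theorem 3

Assume that such an algorithm exists. We may take $\varepsilon\le1/2$ and $f$ nondecreasing. Choose $c$ with $c+1>2b$, and then $m$ so large that
$$(2m+7)\,b\le R-1\quad\text{and}\quad(2m+7)(\tfrac12-\varepsilon)+H\le R-1.\tag{3}$$
This is possible because $R=(c+1)m-O(1)$, while the left sides are $2bm+O(1)$ and $(c+1-2\varepsilon)m+O(1)$.

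It suffices to find a $\kappa$-clique in a $\kappa$-partite graph whose parts have at most $N$ vertices, in randomized FPT time.

*Isolation.* Process the parts in turn. For each, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and keep each of its vertices independently with probability $2^{-j}$.

Suppose that $s\ge1$ vertices of the current part lie in surviving $\kappa$-cliques. For the $j$ with $2s\le2^j<4s$, exactly one of them is kept with probability $s2^{-j}(1-2^{-j})^{s-1}\ge1/8$. So if a $\kappa$-clique exists, exactly one remains at the end with probability at least $(8\lceil\log_2N\rceil+8)^{-\kappa}$.

The reciprocal is at most $N$ times a computable function of $\kappa$. By repetition, we may assume that the clique is unique.

*The network.* Let $K=H+2mR+\kappa m^2$. Let $P$ be the least power of two that satisfies (1) and is at least $N$ and $(12f(K^2)+4)/\beta$. Identify each part with a subset of $\mathbb F$. The clique becomes $y=(y_1,\dots,y_\kappa)\in\{0,1\}^{\kappa w}$, and $\kappa w\le P$ by (1).

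Given $A$, entry $(i,j)$ of $Ay$ equals $\sum_tA_{ijt}(y_t)$ for known additive maps $A_{ijt}:\mathbb F\to\mathbb F$.

Reserve nodes $1,\dots,m$ as before. For $i\le j\le m$ and $1\le t\le\kappa$, use a node $(i,j,t)$. Its state is a pair $(v,z)$, where $v$ is a vertex of part $t$ and $z\in\mathbb F$ is a partial sum. For $t=1$, allow only the states with $z=A_{ij1}(v)$. All other nodes have a single state. The side conditions are:

- nodes with the same $t$ hold the same vertex, and nodes with different $t$ hold adjacent vertices;
- for $t>1$, the sum at $(i,j,t)$ equals the sum at $(i,j,t-1)$ plus $A_{ijt}(v)$, where $v$ is the vertex at $(i,j,t)$; and
- the sum at $(i,j,\kappa)$ equals the $i$-th coordinate of the share of node $j$.

These conditions determine all states and force the matrix to be $Ay$. The tags are free, so the network hides $Ay$.

*The reduction.* Apply Lemma 7(a). Since $\mathsf{Out}\le2P^H$, (3) bounds the number of calls by
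$$3f(K^2)P^{R-1}\le\beta P^R/4-1.$$
Both $P$ and the running time of the algorithm are at most $N^{O(1)}$ times a computable function of $\kappa$, with exponents independent of $\kappa$. Lemma 8, followed by a test of the listed candidates, finds the clique in randomized FPT time. □

### Proof of Theorem 4

We use the following result of [6, 18]. Give tables $T_1,\dots,T_s$ nonnegative weights $w_i$ such that, for each attribute, the tables containing it have total weight at least 1. Then their join has at most $\prod_i|T_i|^{w_i}$ rows. It can be computed in time $\tilde O(\prod_i|T_i|^{w_i}+\sum_i|T_i|)$, up to a factor polynomial in the numbers of tables and attributes.

Let $X\in\mathcal X$ with $|X|>J$. At most $J$ of its vertices lie outside its prefix, so $X\setminus Z$ is itself a prefix. Hence $X\setminus\{z\}\in\mathcal X$ for each $z\in Z$, and its table is already available. Restrictions of valid assignments are valid, so every valid assignment on $X$ is a candidate. By induction all tables are correct, and $T_{V_Q}=Q(G)$.

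Each vertex of $X$ occurs in at least $J$ of the $J+1$ joined tables. Weights $1/J$ therefore bound the number of candidates by $\mathsf{Out}^{1+1/J}$. A set with $|X|\le J$ has at most $n^J$ candidates. Since $|\mathcal X|\le(k+1)^{J+1}$, the bounds on calls and time follow. □

### Proof of Theorem 5

Fix $B$. There are at most $2\sqrt{|G|}$ heavy vertices, so step 1 makes at most $2k\sqrt{|G|}(\mathsf{Out}+1)$ calls. In step 2, each component costs $n$ calls for its first vertex. Each later vertex costs at most $\sqrt{|G|}\,\mathsf{Out}$ calls, since its image is a neighbor of a light vertex already chosen. Summing over the components and the $2^k$ choices of $B$ gives the call bound.

Every vertex and every edge of $Q$ lies within $B$ or within some $C^+$. Hence the full matches that fit $B$ are exactly the injective rows of the join. Each full match fits exactly one $B$.

It remains to implement step 3. By [3], one can construct in time $2^{O(k)}\tilde O(n)$ a family of $2^{O(k)}\log n$ maps $V\to V_Q$ such that every set of $k$ vertices is mapped bijectively by some member. Compose them with all permutations of $V_Q$. Then each full match $h$ has a map $\chi$ in the family with $\chi(h(u))=u$ for all $u$.

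For each $\chi$, keep only the table rows $\rho$ with $\chi(\rho(u))=u$ throughout their domain. Index each $T_{C^+}$ by its values on $B$. For each remaining row of $T_B$, look up the agreeing rows in every $T_{C^+}$. If none of these lists is empty, output all their combinations.

The sets $C^+$ overlap only inside $B$, so each combination is a row of the join. It is injective by the condition on $\chi$. Thus each $\chi$ produces at most $\mathsf{Out}$ combinations and takes time $k^{O(1)}\tilde O(\mathsf{Out}+1)$. A search tree removes duplicates between different maps. This proves the time bound. □
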